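\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Subset Selection without Eigenvalues: A Dichotomy and Nearly Tight Bounds for Radial Covariances in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral guarantees for greedy subset selection in linear regression vanish as the covariance matrix approaches singularity. We determine when this loss can be avoided for radial covariances $C_{ij}=\psi(|p_i-p_j|)$, where the $p_i$ are arbitrary points in a Euclidean space of arbitrary dimension. If $1-\psi$ grows at most like a power $2\nu<2$ of the distance, then Forward Regression, modified to add two variables at a time, achieves an $\Omega(1/((\log k)^{\nu}\log\log k))$ fraction of the optimal $R^2$ with $k$ variables. This holds for all points and all targets. For every other $\psi$, no efficient algorithm has any guarantee depending on $k$ alone, under the Exponential Time Hypothesis.

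We also show that when $1-\psi$ follows such a power law, the greedy guarantee is optimal among efficient algorithms up to powers of $\log\log k$, under a planted clique hypothesis. In particular, the best ratio for the exponential (Laplace) kernel is $(\log k)^{-1/2+o(1)}$. The same ratio is the best one for binary features obtained as the signs of arbitrarily correlated Gaussians.
\end{abstract}

\section{Introduction}

In the \emph{Subset Selection} problem, we know the covariances among $n$ observation variables and a target, and seek the $k$ variables whose linear span explains the most variance of the target. Das and Kempe \cite{dk11} proved that Forward Regression obtains a $1-e^{-\gamma}$ fraction of the optimum. Here $\gamma$ is their \emph{submodularity ratio}, which is at least the smallest $2k$-sparse eigenvalue of the covariance matrix $C$.

Their aim was to understand why greedy selection succeeds on nearly singular matrices. The submodularity ratio can explain this for a particular target. But it depends on the target, and the general a priori bound on it is again an eigenvalue. This leaves a basic question: \emph{which covariance models allow a guarantee for all targets, however close to singular the matrix is, and what is the best such guarantee?}

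We answer this question for radial covariances in unbounded dimension. Each variable is attached to a point $p_i$, and correlation is a fixed function $\psi$ of distance. This is the standard model for sensor placement and for kernel methods. In the latter, subset selection is the problem of choosing $k$ centers for a sparse kernel predictor or, with many targets, $k$ columns for a Nystr\"om approximation \cite{ss}. Near-singularity is unavoidable in this model: two nearby points make every sparse eigenvalue small, and they can make the submodularity ratio small as well. We assume nothing about the points.

The answer depends on how fast $v=1-\psi$ grows. One always has $v(2r)\le 4v(r)$. Call $\psi$ \emph{rough} if the constant $4$ can be replaced by a smaller one. Equivalently, $v$ grows at most like a power $2\nu$ of the distance for some $\nu<1$. The exponential kernel $e^{-r}$ is rough, and the Gaussian kernel $e^{-r^2}$ is not.

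For a rough covariance, we prove that large groups of variables cannot hide much more predictive power than pairs can. Any $k$ variables include a pair that explains about a $1/(k\log^\nu k)$ fraction of what all $k$ explain together. This takes the place of the eigenvalue bound in the greedy analysis. The logarithm is not an artifact of the proof, since we show that no efficient algorithm can avoid it.

Our results are the following.
\begin{enumerate}
\item For every rough $\psi$, Forward Regression with pairs has approximation ratio
\[
\Omega\Big(\frac{1}{(\log k)^{\nu}\log\log k}\Big)
\]
for all points and any number of targets (Section \ref{sec:alg}). In dimension $d$, one can replace $\log k$ by $\min\{d,\log k\}$.

\item If $v(r)$ is of order $r^{2\nu}$ near $0$, then no polynomial-time algorithm beats the ratio
$O((\log\log k)^{2\nu}/(\log k)^{\nu})$, unless planted cliques in $N$-vertex graphs can be detected in time $N^{o(\log N)}$ (Section \ref{sec:hard1}).

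\item If $\psi$ is not rough, then no polynomial-time algorithm has a positive ratio depending only on $k$, unless the Exponential Time Hypothesis fails (Section \ref{sec:hard2}). Together with the first result, this classifies all radial covariances.

\item The first two results hold with $\nu=1/2$ for the features $X_i=\mathrm{sign}(G_i)$, where $G$ is a centered Gaussian vector with an \emph{arbitrary} correlation matrix (Section \ref{sec:binary}).
\end{enumerate}

\subsection{Related Work}

Subset selection is NP-hard \cite{nat}, and it stays hard when many extra variables are allowed \cite{fkt}. The analysis of \cite{dk11} has been extended to restricted strongly concave objectives \cite{ekdn} and to matroid constraints \cite{tw}. The factor $1-e^{-\gamma}$ is optimal for general set functions in the oracle model \cite{hfwk}. Lin, Mirrokni and Woodruff \cite{lmw} show, under a small-set expansion hypothesis, that the number of extra variables needed for general least squares grows almost linearly with the condition number. Guarantees for greedy variance reduction in Bayesian design \cite{bbkt,mus} depend on a signal-to-noise ratio or a leverage score, and they vanish with the noise.

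Results free of eigenvalues are known under structural assumptions. Das and Kempe \cite{dk08} solve the exponential kernel exactly when the points lie on a line. Variance reduction is submodular in Gaussian free fields \cite{ms}, and attractive or walk-summable graphical models can be learned without condition number bounds \cite{kkmm}. Convergence rates for greedy kernel interpolation \cite{wsh} are stated in terms of the norm of the target, and do not compare with the best $k$ points. We know of no earlier guarantee for a radial kernel that is independent of the conditioning, the target and the dimension.

Several of our tools have precedents. Ball \cite{ball} and Narcowich and Ward \cite{nw91} bound the smallest eigenvalue of radial matrices through the minimum distance between the points. Our Lemma \ref{lem:pair} can be read as a substitute for such bounds when there is no minimum distance. Its statement resembles the finiteness principles of Whitney extension theory \cite{fef}. Its proof uses nets and randomized rounding to nearby points, as in the Lipschitz extension theorems of Lee and Naor \cite{ln}, and combines them with low-rank operator approximations. The recurrence in Section \ref{sec:alg} is that of Barron et al.\ \cite{bcdd}. The reduction in Section \ref{sec:hard1} starts from the randomized graph product \cite{bs}, analyzed as by Manurangsi, Rubinstein and Schramm \cite{mrs}, and uses the polynomial designs of Nisan and Wigderson \cite{nw94}.

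\section{Preliminaries}\label{sec:prelim}

All random variables have mean $0$. The observation variables $X_1,\dots,X_n$ have variance $1$ and covariance matrix $C$, which is positive definite in all our instances. We allow several targets $Z_1,\dots,Z_s$, and write $b_i=(\Cov(Z_a,X_i))_{a\le s}\in\R^s$. Let $P_S$ be the orthogonal projection onto the span of $\{X_i: i\in S\}$.

\begin{definition}[Subset Selection]
Given $C$, $b$ and $k$, find a set $S$ of at most $k$ variables maximizing the explained variance $f(S)=\sum_a\Var(P_SZ_a)$. The maximum is denoted by $\OPT$.
\end{definition}

For one target, $f(S)/\Var(Z)$ is the usual $R^2$, so the approximation ratios for $f$ and for $R^2$ agree. Since $C$ is invertible, every $b$ arises from some targets. For coefficients $x_i\in\R^s$, write $\ip{x}{b}=\sum_i\ip{x_i}{b_i}$ and $\|x\|^2=\sum_{i,j}C_{ij}\ip{x_i}{x_j}$. Then
\begin{equation}\label{eq:dual}
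f(S)=\max_{x\ne0\text{ supported on }S}\ \frac{\ip{x}{b}^2}{\|x\|^2}.
\end{equation}
We use $|\cdot|$ for Euclidean norms. The notations $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the covariance function and on $\nu$.

A \emph{radial covariance} is a continuous function $\psi$ with $\psi(0)=1$ and $\psi(\infty)=0$ such that $\psi(|p-q|)$ is positive semidefinite on $\R^d$ for every $d$. By Schoenberg's theorem \cite{sch}, these are exactly the functions
\begin{equation}\label{eq:sch}
\psi(r)=\int e^{-r^2/4t^2}\,d\mu(t),\qquad \mu\text{ a probability measure on }(0,\infty).
\end{equation}
We regard $\psi$ as fixed. An instance consists of $b$, $k$ and distinct points $p_1,\dots,p_n\in\R^d$, with $C_{ij}=\psi(|p_i-p_j|)$. We identify variables with their points. By \eqref{eq:sch},
\[
\|x\|^2=\int E_t(x)\,d\mu(t),\qquad\text{where}\quad E_t(x)=\sum_{p,q}e^{-|p-q|^2/4t^2}\ip{x_p}{x_q}\ge0 .
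\]
The function $v=1-\psi$ is increasing, and $\Var(X_p-X_q)=2v(|p-q|)$.

\begin{definition}[Rough Covariance]\label{def:rough}
The covariance $\psi$ is \emph{rough with exponent} $\nu\in(0,1)$ if there is a constant $A$ such that $v(\lambda r)\le A\lambda^{2\nu}v(r)$ for all $r>0$ and $\lambda\ge1$. It is \emph{rough} if this holds for some $\nu\in(0,1)$.
\end{definition}

If $\sup_r v(2r)/v(r)=4^\nu<4$, then iterating shows that $\psi$ is rough with exponent $\nu$. The converse, that a rough $\psi$ has supremum below $4$, follows from Lemma \ref{lem:flat}. Every $\psi$ with $v(r)\asymp\min\{r^{2\nu},1\}$ and $\nu<1$ is rough. Examples are $e^{-r^{2\nu}}$ and the Mat\'ern covariances of smoothness $\nu<1$. The Gaussian kernel and the Mat\'ern covariances of smoothness at least $1$ are not rough.

\subsection{Pair Ratio}

The submodularity ratio compares a set with its single elements. We compare it with its pairs, and take the worst case over targets.

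\begin{definition}[Pair Ratio]
The \emph{pair ratio} $\gamma_k$ of $C$ is the largest $\gamma$ such that, for all targets and all sets $U$ with $|U|\le k$,
\[
\max_{T\subseteq U,\ |T|\le2}f(T)\ \ge\ \frac{\gamma}{k}\,f(U).
\]
\end{definition}

The pair ratio is at least the smallest $k$-sparse eigenvalue of $C$. For rough covariances, it has a lower bound in which no eigenvalue appears. From now on, let
\[
D=\max\{2,\ \min\{d,\ln k\}\}.
\]

\begin{lemma}\label{lem:pair}
If $\psi$ is rough with exponent $\nu$, then $\gamma_k\gtrsim 1/(D^{\nu}\log D)$ for every set of points.
\end{lemma}

The proof uses three auxiliary lemmas. The first extracts a sequence of scales from the mixture \eqref{eq:sch}.

\begin{lemma}\label{lem:scales}
Let $\psi$ be rough. For every $x$ there are scales $t_0\ge t_1\ge\dots>0$ with $v(t_j)\asymp4^{-j}$ and $\sum_{j\ge0}4^{-j}E_{t_j}(x)\le2\|x\|^2$.
\end{lemma}

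\begin{proof}
For $u\in(0,1)$, let $t(u)=\inf\{t:\mu((0,t])\ge u\}$. We claim that $v(t(u))\asymp u$. Write $t=t(u)$, so that $\mu((0,t))\le u\le\mu((0,t])$. Then $v(t)\ge(1-e^{-1/4})u$. In the other direction, $y\le2(1-e^{-y})$ on $[0,1/4]$, so for $\lambda\ge1$,
\[
v(t/\lambda)\le u+\lambda^{-2}\int_{\tau\ge t}\frac{t^2}{4\tau^2}\,d\mu(\tau)\le u+2\lambda^{-2}v(t).
\]
Roughness gives $v(t)\le A\lambda^{2\nu}u+2A\lambda^{2\nu-2}v(t)$. Taking $\lambda$ to be a large constant proves the claim.

If $u$ is uniform on $(0,1)$, then $t(u)$ has law $\mu$. Hence
\[
\|x\|^2=\int_{1/4}^1\sum_{j\ge0}4^{-j}E_{t(4^{-j}u)}(x)\,du .
\]
Choose $u$ for which the integrand is at most $2\|x\|^2$, and set $t_j=t(4^{-j}u)$.
\end{proof}

By roughness, these scales satisfy
\begin{equation}\label{eq:ratio}
r/t_j\lesssim\big(2^j\sqrt{v(r)}\big)^{1/\nu}\ \text{ for } r\le t_j,\qquad\text{and in particular}\quad t_{j+i}/t_j\lesssim2^{-i/\nu}.
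\end{equation}

The second lemma says that a point can be located approximately after Gaussian noise has been added. Throughout, $\xi$ and $\xi'$ are independent standard Gaussian vectors in $\R^d$, and ties between nearest points are broken by a fixed order.

\begin{lemma}\label{lem:decode}
Let $|U'|\le k$, and let $p$ be within distance $t$ of $U'$. Let $\hat p$ be the point of $U'$ nearest to $p+t\xi$. Then $\Pr[\,|\hat p-p|\ge(1+y)t\,]\le e^{D-y^2/16}$ for all $y>0$.
\end{lemma}

\begin{proof}
Take $p'\in U'$ with $|p'-p|\le t$. If $\hat p=q$ and $|q-p|\ge(1+y)t$, then
\[
2t\ip{\xi}{q-p'}\ge|q-p|^2-|p'-p|^2\ge yt\,|q-p'| .
\]
So $\xi$ has a component of at least $y/2$ in one of at most $k$ fixed directions. The probability of this is at most $ke^{-y^2/8}$. It is also at most $\Pr[|\xi|\ge y/2]\le 2^{d/2}e^{-y^2/16}$, because $\E e^{|\xi|^2/4}=2^{d/2}$.
\end{proof}

The third lemma is the source of the independence from the dimension. For a given scale $t$, let $\phi_p\in L^2(\R^d)$ be the square root of the density of $p+t\xi$. Then
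\begin{equation}\label{eq:phi}
\ip{\phi_p}{\phi_q}=e^{-|p-q|^2/8t^2},\qquad\text{and so}\quad\|\phi_p-\phi_q\|_2\le|p-q|/t .
\end{equation}
For a bounded operator $M:L^2(\R^d)\to L^2(\R^d;\R^s)$, define $h_M(p)=\int\phi_p\cdot M\phi_p\in\R^s$. We identify a bounded function $F:\R^d\to\R^s$ with the operator of multiplication by $F$. In that case, $h_F(p)=\E F(p+t\xi)$.

\begin{lemma}\label{lem:rank}
If $M$ has rank at most $m$, then $\ip{x}{h_M}\le\|M\|\sqrt{m\,E_t(x)}$.
\end{lemma}

\begin{proof}
Let $R$ be the operator $w\mapsto\sum_p\ip{\phi_p}{w}\,\phi_p\,x_p$. Then $\ip{x}{h_M}$ is the Hilbert--Schmidt inner product of $M$ and $R$. We have $\|M\|_{\HS}\le\sqrt m\,\|M\|$ and $\|R\|_{\HS}^2=\sum_{p,q}\ip{x_p}{x_q}\ip{\phi_p}{\phi_q}^2=E_t(x)$.
\end{proof}

With these lemmas in hand, we can bound the pair ratio.

\begin{proof}[Proof of Lemma \ref{lem:pair}]
Let $|U|\le k$. For $g:U\to\R^s$, define
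\[
|g|_*=\max\Big\{\max_p|g(p)|,\ \max_{p\ne q}\frac{|g(p)-g(q)|}{\sqrt{v(|p-q|)}}\Big\}.
\]
We will show that for all $x$ and $g$ on $U$,
\begin{equation}\label{eq:key}
\ip{x}{g}^2\lesssim k\,D^\nu\log D\cdot\|x\|^2\,|g|_*^2 .
\end{equation}
This proves the lemma. Indeed, regressing the targets on $X_p$ or on $X_p-X_q$ shows that $|b|_*^2\le2\max_{T\subseteq U,|T|\le2}f(T)$, and we can then apply \eqref{eq:dual} and \eqref{eq:key} with $g=b$.

Fix $x$ and the scales $t_j$ of Lemma \ref{lem:scales}. Let $g$ maximize $\ip{x}{g}$ subject to $|g|_*\le1$. We will write $g=h+e$, where
\begin{equation}\label{eq:goal}
\ip{x}{h}\lesssim\sqrt{kD^\nu\log D}\;\|x\|\qquad\text{and}\qquad|e|_*\le\tfrac12 .
\end{equation}
Then $\ip{x}{e}\le\frac12\ip{x}{g}$ by the choice of $g$, so $\ip{x}{g}\le2\ip{x}{h}$, and \eqref{eq:key} follows.

Let $\eta\in(0,1/2]$ be a parameter, which we fix at the end. Until then, hidden constants do not depend on $\eta$. Let $\lambda=c_0\sqrt{D+\ln(1/\eta)}$ for a large absolute constant $c_0$.

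\medskip\noindent\emph{Step 1: decomposition by scale.}
Choose nets $U_0\subseteq U_1\subseteq\dots\subseteq U$, where $U_j$ is a maximal set with pairwise distances greater than $\eta t_j$. For $\omega\in\R^d$, let $G_j(\omega)$ be the value of $g$ at the point of $U_j$ nearest to $\omega$. Put
\[
F_0=G_0,\qquad F_j(\omega)=G_j(\omega)-\E\,G_{j-1}\big(\omega+(t_{j-1}^2-t_j^2)^{1/2}\xi'\big)\quad(j\ge1).
\]
The sum $\sum_{i\le j}\E F_i(p+t_i\xi)$ telescopes to $\E G_j(p+t_j\xi)$. For $p\in U$ this tends to $g(p)$, because $t_j\to0$. Hence
\begin{equation}\label{eq:tele}
g(p)=\sum_{j\ge0}\E F_j(p+t_j\xi).
\end{equation}

\noindent\emph{Step 2: few net points matter.}
Call $q\in U_j$ \emph{active at level $j$} if $j=0$, or if another point of $U_j$ lies within distance $2\lambda t_{j-1}$ of $q$. Let $m_j$ be the number of active points at level $j$. By \eqref{eq:ratio}, there is an integer $J=O(\log(\lambda/\eta))$ with $\eta t_{j-J}>4\lambda t_{j-1}$ for all $j\ge J$.

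Map each active point that lies in $U_{j-J}$ to another point of $U_j$ within distance $2\lambda t_{j-1}$. Since $U_{j-J}$ has pairwise distances greater than $4\lambda t_{j-1}$, this map is injective and its image avoids $U_{j-J}$. Thus $m_j\le2|U_j\setminus U_{j-J}|$. The same bound holds for $j<J$ if we set $U_i=\emptyset$ for $i<0$. Summing over $j$ gives
\begin{equation}\label{eq:count}
\sum_jm_j\le2Jk .
\end{equation}

\noindent\emph{Step 3: the size of $F_j$.}
Fix $j\ge1$ and $p\in U$. In this step and the next, $\phi_p$ and $h_M$ refer to the scale $t_j$. Let $\hat p$ be the point of $U_j$ nearest to $\omega=p+t_j\xi$. Let $\check p$ be the point of $U_{j-1}$ nearest to $\omega+(t_{j-1}^2-t_j^2)^{1/2}\xi'$. Put
\[
W=g(\hat p)-g(\check p),\qquad Y=\max\{1,\ |\hat p-p|/t_j,\ |\check p-p|/t_{j-1}\},
\]
so that $F_j(\omega)=\E[W\mid\xi]$. By roughness and $|g|_*\le1$, there is a constant $c_1\ge1$ with $|W|\le c_12^{-j}Y^\nu$. Set $B=c_1\lambda^\nu$. Lemma \ref{lem:decode} and the choice of $\lambda$ give $\E[Y^2\mathbf 1_{Y>\lambda}]\le\eta^2$. Therefore
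\[
|W|\le B2^{-j}\ \text{ whenever }Y\le\lambda,\qquad\text{and}\qquad\E[\,|W|^2\mathbf 1_{Y>\lambda}]\lesssim4^{-j}\eta^2 .
\]
Let $\bar F_j(\omega)$ be the projection of $F_j(\omega)$ onto the ball of radius $B2^{-j}$ around $0$. Jensen's inequality for the convex function $w\mapsto(|w|-B2^{-j})_+^2$ gives
\begin{equation}\label{eq:trunc}
\|(F_j-\bar F_j)\phi_p\|_2\lesssim2^{-j}\eta .
\end{equation}
This also holds for $j=0$, where $\bar F_0=F_0$.

Now suppose that $p$ is within $\eta t_j$ of an inactive point $q\in U_j$. If $Y\le\lambda$, then $\hat p$ and $\check p$ are points of $U_j$ within distance $2\lambda t_{j-1}$ of $q$. Both must equal $q$, so $W=0$. For such $p$, Jensen's inequality gives
\begin{equation}\label{eq:inactive}
\|\bar F_j\phi_p\|_2\le\|F_j\phi_p\|_2\lesssim2^{-j}\eta .
\end{equation}

\noindent\emph{Step 4: replacing $F_j$ by an operator of low rank.}
Let $\Pi_j$ be the orthogonal projection onto the span of the functions $\bar F_j\phi_q$, where $q$ is active at level $j$. The operator $M_j=\Pi_j\bar F_j$ has rank at most $m_j$ and norm at most $B2^{-j}$. Define $h=\sum_jh_{M_j}$, which is a finite sum by \eqref{eq:count}. By Lemma \ref{lem:rank}, the Cauchy--Schwarz inequality, Lemma \ref{lem:scales} and \eqref{eq:count},
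\begin{equation}\label{eq:h}
\ip{x}{h}\le B\sum_j\sqrt{m_j}\,\sqrt{4^{-j}E_{t_j}(x)}\le2B\sqrt{Jk}\;\|x\| .
\end{equation}

By \eqref{eq:tele}, the remainder $e=g-h$ equals $\sum_je_j$, where
\[
e_j=h_{F_j-\bar F_j}+h_{(I-\Pi_j)\bar F_j}.
\]
Every $p\in U$ is within $\eta t_j$ of some $q\in U_j$. If $q$ is active, then $\|(I-\Pi_j)\bar F_j\phi_p\|_2\le\|\bar F_j(\phi_p-\phi_q)\|_2\le B2^{-j}\eta$ by \eqref{eq:phi}. If $q$ is inactive, we use \eqref{eq:inactive} instead. Together with \eqref{eq:trunc}, this shows that
\[
|e_j(p)|\lesssim B2^{-j}\eta .
\]
Next, consider how $e_j$ changes between two points $p,p'\in U$. Its first term changes by $\int(F_j-\bar F_j)(\phi_p+\phi_{p'})(\phi_p-\phi_{p'})$, which is $O(2^{-j}\eta)\|\phi_p-\phi_{p'}\|_2$ by \eqref{eq:trunc}. Its second term changes by at most $2B2^{-j}\|\phi_p-\phi_{p'}\|_2$. With $r=|p-p'|$, we conclude that
\begin{equation}\label{eq:ej}
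|e_j(p)-e_j(p')|\lesssim B2^{-j}\min\{\eta,\ r/t_j\}.
\end{equation}

\noindent\emph{Step 5: summing the remainders.}
Let $y_j=2^j\sqrt{v(r)}$. Then $\min\{\eta,r/t_j\}\lesssim\min\{\eta,y_j^{1/\nu}\}$. For $r\le t_j$ this is \eqref{eq:ratio}, and for $r>t_j$ it holds because $y_j\gtrsim1$. So \eqref{eq:ej} gives
\[
\frac{|e(p)-e(p')|}{\sqrt{v(r)}}\lesssim B\sum_j\min\{\eta/y_j,\ y_j^{1/\nu-1}\}\lesssim B\eta^{1-\nu}.
\]
The last sum splits at $y_j=\eta^\nu$ into two geometric series, since $\nu<1$. Also $|e(p)|\lesssim B\eta$, and hence $|e|_*\lesssim B\eta^{1-\nu}$.

Finally, take $\eta=D^{-c_2}$. Then $B\lesssim((1+c_2)D)^{\nu/2}$. As $D\ge2$, a large enough constant $c_2$ ensures $|e|_*\le1/2$. With this choice, $B\lesssim D^{\nu/2}$ and $J\lesssim\log D$, so \eqref{eq:h} completes the proof of \eqref{eq:goal}.
\end{proof}

\section{Algorithms Analysis}\label{sec:alg}

\subsection{Pair Forward Regression}

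\begin{definition}[Pair Forward Regression]
Start with $S_0=\emptyset$. In iteration $i+1$, find a set $T$ of at most two variables maximizing $f(S_i\cup T)$, and set $S_{i+1}=S_i\cup T$. For a budget $k\ge2$, output $S_{\lfloor k/2\rfloor}$.
\end{definition}

Each iteration solves $O(n^2)$ regressions. The algorithm uses only $C$ and $b$, and does not need to know the points or $\psi$.

\begin{theorem}\label{thm:alg}
For every covariance matrix and every $i\ge0$,
\[
f(S_i)\ \ge\ \frac{\gamma_k\,i}{\gamma_k\,i+4k}\cdot\OPT .
\]
In particular, if $\psi$ is rough with exponent $\nu$, then for all points and all targets,
\[
f(S_{\lfloor k/2\rfloor})\ \ge\ \frac{\gamma_k}{\gamma_k+12}\cdot\OPT\ \gtrsim\ \frac{\OPT}{D^\nu\log D},
\]
and $O(kD^\nu\log D/\epsilon)$ iterations achieve the value $(1-\epsilon)\OPT$.
\end{theorem}

\begin{proof}
Let $S^*$ be optimal, and let $\Delta_i=\OPT-f(S_i)$. Since $f(S_i)$ is nondecreasing, it suffices to consider iterations after which the gap is still positive. Let $\theta=f(S_{i+1})-f(S_i)$. Let $Z'_a=Z_a-P_{S_i}Z_a$ be the residuals, and let $f'$ be the objective with the $Z'_a$ as targets.

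For $|T|\le2$, we have $f'(T)\le f'(S_i\cup T)=f(S_i\cup T)-f(S_i)\le\theta$. The definition of the pair ratio therefore gives $f'(S^*)\le k\theta/\gamma_k$.

Let $V_a=P_{S^*}Z_a$. Because $\Cov(Z'_a,Z_a)=\Var(Z'_a)$,
\[
\Var(Z_a-V_a)\ \ge\ 2\Cov(Z'_a,Z_a-V_a)-\Var(Z'_a)\ =\ \Var(Z'_a)-2\Cov(Z'_a,V_a).
\]
Summing over $a$ and applying the Cauchy--Schwarz inequality, we get
\[
\Delta_i\le2\sum_a\Cov(P_{S^*}Z'_a,V_a)\le2\sqrt{f'(S^*)\cdot\OPT}.
\]
Hence $\Delta_{i+1}=\Delta_i-\theta\le\Delta_i-\gamma_k\Delta_i^2/(4k\,\OPT)$. It follows that $\OPT/\Delta_{i+1}\ge\OPT/\Delta_i+\gamma_k/4k$, and the first bound follows by induction. The other claims follow from $\lfloor k/2\rfloor\ge k/3$ and Lemma \ref{lem:pair}.
\end{proof}

\subsection{Single Variables Do Not Suffice}

For any $\psi$ and $k\ge2$, take two points $p,q$ at a small distance $\epsilon$, with $b_p=-b_q=\sqrt{v(\epsilon)}$. Then $f(\{p\})=f(\{q\})=v(\epsilon)$, while $f(\{p,q\})=2$. So the submodularity ratio is at most $v(\epsilon)$.

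Now add $k$ points with $b_i=v(\epsilon)^{1/4}$, far from each other and from $p$. Ordinary Forward Regression and Orthogonal Matching Pursuit both select these $k$ points, and obtain about $k\sqrt{v(\epsilon)}$. Their ratios tend to $0$ with $\epsilon$.

\section{Hardness Bounds}

All instances in this section have a single target, rational points and $b_i\in\{0,\pm1\}$.

\subsection{Rough Covariances}\label{sec:hard1}

We use the Strongish Planted Clique Hypothesis of \cite{mrs}.

\begin{hypothesis}\label{hyp}
There is a constant $\delta\in(0,1/2)$ for which no randomized algorithm running in time $N^{o(\log N)}$ can distinguish, with error probability at most $1/3$ on each side, between $G(N,1/2)$ and $G(N,1/2)$ with a planted clique of size $\lceil N^\delta\rceil$.
\end{hypothesis}

Our points will be unit vectors. For these, \eqref{eq:sch} shows that $\psi(|p-q|)=\kappa(\ip{p}{q})$, where $\kappa(\rho)=\int e^{(\rho-1)/2t^2}d\mu(t)$. If $v(r)\asymp\min\{r^{2\nu},1\}$, then
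\begin{equation}\label{eq:kappa}
\kappa(\rho)=\sum_{j\ge0}a_j\rho^j\ \text{ with }a_j\ge0,\qquad\text{and}\qquad1-\kappa(\rho)\asymp(1-\rho)^\nu\ \text{ on }[0,1].
\end{equation}
We use nothing else about the covariance.

\begin{theorem}\label{thm:hard1}
Let $\kappa$ satisfy \eqref{eq:kappa} with $\nu\in(0,1)$, and assume Hypothesis \ref{hyp}. There is a constant $c$ such that no polynomial-time algorithm achieves the ratio
\[
c\,\frac{(\log\log k)^{2\nu}}{(\log k)^{\nu}}
\]
for all large $k$ on the instances $C_{ij}=\kappa(\ip{p_i}{p_j})$ with unit vectors $p_i$. This includes randomized algorithms that succeed with probability $3/4$.
\end{theorem}

The reduction assigns a sign $b_p$ to each point. When there is a planted clique, some $k$ points have signs that are orthogonal to every polynomial of degree below about $\log k/\log\log k$, and this makes $f$ large. When there is none, the signs of any $k$ points are close to a polynomial of degree $O(\log\log k)$ and small norm, and this makes $f$ small.

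\paragraph{The construction.}
Let $G$ be the input graph on $N$ vertices, with $N$ large. Let $Q$ be the largest power of $4$ that is at most $\log\log N$, and set
\[
m=\sqrt Q,\qquad k=Q^m,\qquad T=\lceil Q^{5/4}\rceil,\qquad\ell=\Big\lceil\frac{64\log_2N}{\delta^2T}\Big\rceil .
\]
Note that $kQ=(\log N)^{o(1)}$ and $\ell Q=o(\log N)$.

We first build a graph $H$ whose vertices are colored by $\F_Q\times\F_Q$. Each color has $Q\lceil N^{(1-\delta)\ell}\rceil$ vertices. Each vertex carries an independent, uniformly random $\ell$-tuple of vertices of $G$. Two vertices of $H$ are adjacent if the entries of their two tuples together form a clique of $G$.

Fix a function $\chi:\F_Q\to\{\pm1\}$ with sum $0$. There are $k$ polynomials $\pi$ of degree less than $m$ over $\F_Q$. For each such $\pi$, and each clique $(u_i)_{i\in\F_Q}$ of $H$ in which $u_i$ has color $(i,\pi(i))$, create a point
\[
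p=\frac35\,\mathbf e_0+\frac4{5m}\sum_{i\in\F_Q}\mathbf e_{u_i},\qquad\text{with}\quad b_p=\chi(\text{the coefficient of degree }m-1\text{ in }\pi).
\]
Here $\mathbf e_0$ and the $\mathbf e_u$ are standard basis vectors. The points are distinct unit vectors, and the instance can be written down in time $N^{O(\ell Q)}=N^{o(\log N)}$.

Call a set of vertices of $H$ \emph{sparse} if it can be ordered so that each vertex has fewer than $T$ later neighbors in the set. Equivalently, it contains no subgraph of minimum degree at least $T$. This can be tested in polynomial time.

We prepare the proof with four lemmas. Write
\[
\tau(i)=\sum_{j\ge i}a_j,\qquad K_j(x)=\sum_{p,q}x_px_q\ip{p}{q}^j\ge0,\qquad\text{so that}\quad\|x\|^2=\sum_ja_jK_j(x).
\]

\begin{lemma}\label{lem:tail}
$\tau(i)\asymp i^{-\nu}$ for all $i\ge1$.
\end{lemma}

\begin{proof}
We have $1-\kappa(\rho)=\sum_ja_j(1-\rho^j)$. Taking $\rho=1-1/i$ gives $(1-1/e)\tau(i)\lesssim i^{-\nu}$. Consequently $\sum_{j<i}ja_j\le\sum_{j=1}^{i}\tau(j)\lesssim i^{1-\nu}$. Taking $\rho=1-1/(\lambda i)$ now gives $(\lambda i)^{-\nu}\lesssim\tau(i)+\lambda^{-1}i^{-\nu}$. For a large constant $\lambda$, this yields the lower bound.
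\end{proof}

The next lemma is a version of the soundness analysis in \cite{mrs}. We include its short proof.

\begin{lemma}\label{lem:graph}
If $G$ has a clique of size $\lceil N^\delta\rceil$, then with probability $1-o(1)$, $H$ has a clique containing every color. If $G\sim G(N,1/2)$, then with probability $1-o(1)$, every set of at most $kQ$ vertices of $H$ is sparse.
\end{lemma}

\begin{proof}
A tuple lies inside the given clique with probability at least $N^{-(1-\delta)\ell}$. So the probability that some color has no such tuple is at most $Q^2e^{-Q}=o(1)$.

For the second claim, note that $H$ has at most $N^{(1-3\delta/4)\ell}$ vertices. If $z\le kQ$ given tuples cover fewer than $\delta\ell z/2$ vertices of $G$, then at least $(1-\delta/2)\ell z$ of their entries repeat an earlier entry. This has probability at most $2^{\ell z}(\ell z/N)^{(1-\delta/2)\ell z}$. The union bound is $\sum_{z\le kQ}(2\ell zN^{-\delta/4})^{\ell z}=o(1)$. We may therefore fix the tuples and assume that any $z\le kQ$ of them cover at least $\delta\ell z/2$ vertices.

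There are at most $N^{\ell z}2^{z^2}\le N^{2\ell z}$ graphs on sets of $z$ vertices of $H$. Consider one with minimum degree at least $T$. Its tuples cover at least $\delta\ell z/2$ vertices of $G$. For it to be a subgraph of $H$, each of these must be adjacent in $G$ to at least $\delta\ell T/2-1$ prescribed vertices. This prescribes at least $\delta^2\ell^2zT/16\ge4\ell z\log_2N$ edges of $G$, and so it has probability at most $N^{-4\ell z}$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{lem:yes}
If $H$ has a clique containing every color, then $\OPT\gtrsim km^\nu$.
\end{lemma}

\begin{proof}
Keep one vertex of each color in the clique. Each polynomial $\pi$ then determines a point $p_\pi$. Let $x=b$ on these $k$ points, so that $\ip{x}{b}=k$.

Consider a random draw that is blank with probability $9/25$, and otherwise is a uniform element of $\F_Q$. Let $I\subseteq\F_Q$ be the set of elements seen in $j$ independent draws. Then $\ip{p_\pi}{p_{\pi'}}^j$ is the probability that $\pi$ and $\pi'$ agree on $I$, and
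\[
K_j(x)=\E_I\sum_{\pi,\pi'\text{ agreeing on }I}b_{p_\pi}b_{p_{\pi'}} .
\]
If $|I|\ge m$, only the terms $\pi=\pi'$ occur, and the sum is $k$. If $|I|<m$, the coefficient of degree $m-1$ is uniformly distributed among the polynomials with given values on $I$, and the sum is $0$. Thus $K_j(x)=0$ for $j<m$, and $K_j(x)\le k$ for all $j$. We get $\|x\|^2\le k\tau(m)$, and the claim follows from \eqref{eq:dual} and Lemma \ref{lem:tail}.
\end{proof}

\begin{lemma}\label{lem:no}
Let $S$ be a set of at most $k$ points whose cliques together form a sparse set of vertices. Then $f(S)\lesssim k(\log Q)^\nu$.
\end{lemma}

\begin{proof}
A \emph{sample} from a point $p$ is a random coordinate index, chosen with probability equal to the square of that coordinate. We first show that for $p\in S$, the sign $b_p$ can be guessed from $w=2\lceil5\ln Q\rceil$ independent samples, with error probability at most $1/Q$.

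Order the vertices as in the definition of a sparse set. For a vertex $u$, consider the colors of $u$ and of its later neighbors; there are at most $T$ of them. Let $\mathcal L(u)$ be the list of polynomials $\pi$ for which at least $Q/2$ of the colors $(i,\pi(i))$ are among these. Two polynomials share fewer than $m$ colors. So $m/2$ members of the list would account for at least
\[
\frac m2\cdot\frac Q2-\frac12\Big(\frac m2\Big)^2m=\frac{Q^{3/2}}8>T
\]
colors. Hence $|\mathcal L(u)|<m/2$. Moreover, if $p\in S$ has polynomial $\pi$, then $\pi\in\mathcal L(u)$ for each of the first $Q/2$ vertices $u$ of its clique.

To guess $b_p$, collect the lists of the vertices among the first $w/2$ samples. Discard every polynomial that is inconsistent with the color of a vertex among the other $w/2$ samples. If exactly one polynomial remains, output its sign; otherwise output $1$. Each sample in the first half puts $\pi$ in the collection with probability at least $8/25$. Each sample in the second half discards a given $\pi'\ne\pi$ with probability at least $\frac{16}{25}(1-m/Q)\ge\frac12$. So the error probability is at most $(17/25)^{w/2}+wm2^{-w/2}\le1/Q$.

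Let $F$ be the diagonal $\pm1$ matrix, indexed by $w$-tuples of coordinates, that records the guess. The expected guess is $h(p)=\ip{p^{\otimes w}}{Fp^{\otimes w}}$, and we have shown that $|h(p)-b_p|\le2/Q$ on $S$.

Now let $x$ be supported on $S$. For $j\ge2w$, put $i=\lfloor j/2\rfloor$. Then $h(p)=\ip{p^{\otimes(j-i)}}{Mp^{\otimes i}}$ on $S$, where $M=F\otimes I$ for even $j$, and $M=\frac53\mathbf e_0\otimes F\otimes I$ for odd $j$. Thus $\ip{x}{h}$ is the Frobenius inner product of $M$ with the matrix $\sum_px_p\,p^{\otimes(j-i)}(p^{\otimes i})^{\mathsf T}$. This matrix has rank at most $k$ and squared Frobenius norm $K_j(x)$, so its trace norm is at most $\sqrt{kK_j(x)}$. Since $\|M\|\le5/3$, we get $\ip{x}{h}^2\le3kK_j(x)$. Multiplying by $a_j$ and summing over $j\ge2w$ gives
\[
\ip{x}{h}^2\le\frac{3k}{\tau(2w)}\,\|x\|^2\lesssim k(\log Q)^\nu\|x\|^2 .
\]

It remains to bound the contribution of $b-h$. Distinct points have inner products in $[0,1-1/(2Q)]$. For $j\ge Q^2$, their $j$-th powers are at most $e^{-Q/2}\le1/(2k)$, so $K_j(x)\ge\frac12\sum_px_p^2$. By Lemma \ref{lem:tail}, $\sum_px_p^2\lesssim Q^{2\nu}\|x\|^2$. Therefore $\ip{x}{b-h}^2\le(4k/Q^2)\sum_px_p^2\lesssim k\|x\|^2$, and \eqref{eq:dual} completes the proof.
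\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard1}]
Suppose that such an algorithm exists. Run it on the instance above, and report a planted clique if the vertices used by its output are not sparse. (If the instance has no points, report no clique.) This takes time $N^{o(\log N)}$. For $G\sim G(N,1/2)$, the answer is correct with probability $1-o(1)$, by Lemma \ref{lem:graph}.

Now suppose that $G$ has a planted clique. By Lemmas \ref{lem:graph}, \ref{lem:yes} and \ref{lem:no}, with probability $1-o(1)$, every solution with a sparse vertex set has ratio $O((\log Q/m)^\nu)$. We have $m=\ln k/\ln Q$ and $\ln Q\le2\ln\ln k$. So this ratio is smaller than the one in the theorem if $c$ is large enough. The test is thus correct with probability $3/4-o(1)$, contradicting Hypothesis \ref{hyp}.
\end{proof}

The $k$ points of Lemma \ref{lem:yes} are at constant distance from each other, so each pair has value $O(1)$. Hence their pair ratio is $O((\log\log k/\log k)^\nu)$. This shows, with no complexity assumption, that Lemma \ref{lem:pair} is nearly tight in its dependence on $k$.

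\subsection{All Other Covariances}\label{sec:hard2}

\begin{theorem}\label{thm:hard2}
Suppose that $\psi$ is not rough, and let $\alpha(k)>0$ be any function. If a polynomial-time algorithm has ratio $\alpha(k)$ on all instances with covariance $\psi$, then the Exponential Time Hypothesis fails.
\end{theorem}

The reason is that at suitable scales, such a covariance behaves like that of a random linear function. The following lemma makes this precise.

\begin{lemma}\label{lem:flat}
If $\sup_rv(2r)/v(r)=4$, there is a sequence of rational numbers $\epsilon>0$ along which
\[
\frac{v(\lambda\epsilon)}{v(\epsilon)}\to\lambda^2\ \text{ for every }\lambda\ge0,\qquad\text{and}\qquad\int_{t\ge\epsilon/2}\frac{\epsilon^2}{4t^2}\,d\mu(t)\ge\frac{v(\epsilon)}2 .
\]
\end{lemma}

\begin{proof}
By continuity, we can choose rational $\epsilon$ with $v(2\epsilon)/v(\epsilon)\to4$. Let $y=\epsilon^2/4t^2$, and draw $t$ from the probability measure $(1-e^{-y})\,d\mu(t)/v(\epsilon)$. Then
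\[
\frac{v(\lambda\epsilon)}{v(\epsilon)}=\E\,\frac{1-e^{-\lambda^2y}}{1-e^{-y}} .
\]
For $\lambda=2$, the integrand is $1+e^{-y}+e^{-2y}+e^{-3y}$, so $y\to0$ in probability. For general $\lambda$, the integrand is bounded and tends to $\lambda^2$ as $y\to0$. This proves the first claim. The second holds as soon as $\Pr[y\le1]\ge1/2$, because $y\ge1-e^{-y}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard2}]
We use the standard vertex and edge encoding of Multicolored Clique \cite{fhrv}. Fix $K$, and consider a graph with a proper coloring by $K$ colors. Let $k=1+K+\binom K2$. Using distinct standard basis vectors, create the following points:
\begin{itemize}
\item $\mathbf e_i+\sum_{j\ne i}\mathbf e_{u,j}$, for each vertex $u$ of color $i$;
\item $\mathbf e_{\{i,j\}}-\mathbf e_{u,j}-\mathbf e_{u',i}$, for each edge $uu'$ whose endpoints have colors $i$ and $j$;
\item $z=\frac1{k-1}\big(\sum_i\mathbf e_i+\sum_{i<j}\mathbf e_{\{i,j\}}\big)$.
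\end{itemize}
Set $b_z=1$, and $b_p=0$ for all other points.

The point $z$ is the average of the $k-1$ points of any $K$-clique. Conversely, suppose that $z$ lies in the affine hull of at most $k-1$ other points. The coordinates $i$ and $\{i,j\}$ force one vertex of each color and one edge for each pair of colors, all with coefficient $1/(k-1)$. The coordinates $(u,j)$ then force them to form a clique.

Since $\psi$ is not rough, Lemma \ref{lem:flat} applies. Our instance consists of these points scaled by an $\epsilon$ from that lemma. Below, $p$ and $q$ denote the unscaled points.

Suppose there is a $K$-clique. Let $x_z=1$, and let $x_p=-1/(k-1)$ on the points of the clique. Then $\sum_px_p=0$ and $\sum_px_pp=0$, so
\[
\frac{\|x\|^2}{v(\epsilon)}=-\sum_{p,q}x_px_q\frac{v(\epsilon|p-q|)}{v(\epsilon)}\ \to\ -\sum_{p,q}x_px_q|p-q|^2=0 .
\]
Thus $v(\epsilon)\cdot\OPT\to\infty$, at a rate that depends on $K$ but not on the graph.

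Next, let $S$ be a set of at most $k$ points that does not encode a clique. If $z\notin S$, then $f(S)=0$. Otherwise, translate the points so that $z=0$. The vector $(1,z)$ is not in the span of the vectors $(1,p)$ for $p\in S\setminus\{z\}$. For fixed $K$, only finitely many sets $S$ occur up to isometry. So the squared distance to this span is at least some $c_K>0$.

Let $x$ be supported on $S$ with $x_z=1$. For $y=\epsilon^2/4t^2\le1$, put $x'_p=x_pe^{-y|p|^2}$, and note that $x'_z=1$. Expanding $e^{2y\ip{p}{q}}$ into positive semidefinite terms and keeping the first two, we get
\[
E_t(x)\ \ge\ \Big(\sum_px'_p\Big)^2+2y\,\Big|\sum_px'_p\,p\Big|^2\ \ge\ c_K\,y .
\]
By Lemma \ref{lem:flat}, $\|x\|^2\ge c_Kv(\epsilon)/2$. Hence $v(\epsilon)f(S)\le2/c_K$.

For each $K$, we can therefore fix $\epsilon$ so that every $\alpha(k)$-approximate solution encodes a $K$-clique whenever one exists. This solves Multicolored Clique for every fixed $K$ in polynomial time, with an exponent independent of $K$. The same then holds for $K$-Clique, which contradicts the Exponential Time Hypothesis \cite{chkx}.
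\end{proof}

\section{Bounds for Binary Features}\label{sec:binary}

Our bounds also apply to a model with no spatial structure. Let $G$ be a centered Gaussian vector with unit variances and arbitrary correlations in $(-1,1)$, and let $X_i=\mathrm{sign}(G_i)$. This is the usual latent Gaussian model for balanced binary data. It also describes a layer of threshold neurons without biases, applied to a Gaussian input.

\begin{theorem}
For these features and arbitrary targets, Pair Forward Regression has approximation ratio $\Omega(1/(\sqrt{\log k}\,\log\log k))$. Under Hypothesis \ref{hyp}, no polynomial-time algorithm has a ratio better than $O(\log\log k/\sqrt{\log k})$.
\end{theorem}

\begin{proof}
Write $G_i=\ip{p_i}{\xi}$ with unit vectors $p_i$, and define $X_p=\mathrm{sign}\ip{p}{\xi}$ for every unit vector $p$. Then $\Cov(X_p,X_q)=\kappa(\ip{p}{q})$, where $\kappa(\rho)=\frac2\pi\arcsin\rho$. The Taylor coefficients of $\kappa$ vanish for even $j$, and satisfy $a_j\asymp j^{-3/2}$ for odd $j$. In particular, \eqref{eq:kappa} holds with $\nu=1/2$, and Theorem \ref{thm:hard1} gives the second claim.

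For the first claim, let $\psi$ be the radial covariance for which $\mu$ is uniform on $(0,1]$. It has $v(r)\asymp\min\{r,1\}$, so it is rough with exponent $1/2$. Substituting $\beta=1/2t^2$ shows that its Taylor coefficients on the unit sphere are
\[
a'_j=\frac{1}{j!}\int_{1/2}^\infty e^{-\beta}\beta^j(2\beta)^{-3/2}\,d\beta\ \le\ \frac{\Gamma(j-1/2)}{j!}\ \lesssim\ j^{-3/2}\qquad(j\ge1).
\]
Let $|U|\le k$, let $x$ be supported on $U$, and let $\theta=\max_{T\subseteq U,|T|\le2}f(T)$. Extend $x$ and $b$ to odd functions $\tilde x$ and $\tilde b$ on $U\cup-U$. The squared norm of $\tilde x$ under $\psi$ is
\[
4\sum_{j\text{ odd}}a'_j\sum_{p,q\in U}\ip{x_p}{x_q}\ip{p}{q}^j\ \lesssim\ \|x\|^2 .
\]
For $p,q\in U\cup-U$, the variable $X_p-X_q$ lies in the span of at most two features from $U$, since $X_{-p}=-X_p$. Its variance is $\frac4\pi\arccos\ip{p}{q}\lesssim v(|p-q|)$. Hence $|\tilde b|_*^2\lesssim\theta$.

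Applying \eqref{eq:key} to $\tilde x$ and $\tilde b$ gives $\ip{x}{b}^2\lesssim k\sqrt{\log k}\,\log\log k\cdot\|x\|^2\,\theta$. Thus $\gamma_k\gtrsim1/(\sqrt{\log k}\,\log\log k)$, and Theorem \ref{thm:alg} applies.
\end{proof}

\section{Discussion and Concluding Remarks}

For radial covariances, small eigenvalues do not determine whether subset selection is approximable. Every radial covariance produces nearly singular matrices. In the rough case, pairs of variables account for the resulting complementarities up to a sublogarithmic factor, and a greedy algorithm that looks at pairs is nearly optimal for power laws. In every other case, the complementarities can encode a clique.

Several questions remain. Our upper and lower bounds differ by a factor $(\log\log k)^{1+2\nu}$, and our constants deteriorate as $\nu\to1$. Theorem \ref{thm:hard1} rests on an average-case hypothesis, and we do not know whether it follows from $\mathrm P\ne\mathrm{NP}$. It would also be useful to extend Section \ref{sec:binary} to unequal thresholds. Finally, we do not know whether the pair ratio gives a guarantee for the dictionary selection problem studied in \cite{dk11}, in which each target uses its own subset of the selected variables.

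\end{document}
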